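# Low Rank, Many Bits: The Rank–Precision Law for Multiplicative Dual-Encoder Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

A dual-encoder head scores a pair of inputs by the inner product of two separately computed vectors. Its size is customarily measured by its rank, the length of those vectors, but a deployed head stores bits. Some tasks are known to need very high precision at their minimal rank, which leaves open whether a moderate increase in rank always removes the need. We prove that it does not.

The counterexample is similarity search with range filters on $m=\Theta(\log L)$ attributes that take $L$ values each. Its inputs have $O(\log^4L)$ bits, and a head of rank $2m+1$ solves it exactly. Yet every head that solves it, with arbitrary encoders, has rank times precision at least $L/\mathrm{polylog}\,L$. This bound is attained up to polylogarithmic factors at every rank from $2m+1$ to $L$. Quantizing a head of rank $d$ without changing its decisions can therefore cost $2^{\Omega(d)}$ bits per item, even if the head is redesigned in any other dimension. The proof is unconditional. It also gives a stretched-exponential lower bound against threshold-of-majority circuits for a function of polynomial sign rank, answering a question left open by Hansen and Podolskii.

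## 1 Introduction

Dense retrievers (Karpukhin et al., 2020) and contrastive models (Radford et al., 2021) encode each item once and compare items by inner products. Zhao and Li (2026) treat these and related models as one architecture. They ask how large the head should be, how it should be normalized, and when it should not be used, and they answer in terms of rank and squared error. When only the separation of relevant from irrelevant pairs matters, the corresponding quantity is sign rank (Paturi and Simon, 1986). It underlies recent accounts of the limits of retrieval (Weller et al., 2025; Agarwal et al., 2026).

Rank counts a real coordinate as one unit of storage. Exact real numbers can hide a great deal of information, but one might expect to recover it by adding coordinates. For example, comparing two integers in $\{1,\dots,L\}$ can be done either with two long coordinates or with $\mathrm{polylog}\,L$ short ones. If such an exchange were always available, rank would determine storage up to factors polynomial in the rank and the input length.

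We show that the exchange fails on a familiar task: retrieve the documents that are similar to a query and whose attributes lie below the query's limits. With $L$ values per attribute, the best achievable rank $d$ and precision $b$ obey

$$\boxed{\;d\cdot b=\widetilde\Theta(L)\quad\text{throughout the range}\quad \Theta(\log L)\le d\le L\;}\tag{1}$$

where $\widetilde\Theta$ hides powers of $\log L$. Up to these factors, no head is more compact than one that stores the attributes in one-hot form. This answers four questions.

- **Size:** The task has a head of logarithmic rank and a head of polylogarithmic precision, but no head comes close to having both. (Section 2)
- **Mechanism:** Finite precision forces a low-rank matrix derived from the head to vanish on the boundary of every filter. Such vanishing requires rank exponential in the number of filters. (Section 3)
- **Usability:** Quantized single-vector heads need exponentially many bits, and normalized heads of small rank have doubly exponentially small score gaps. Two heads, or one sparse head, avoid both costs. (Section 4)
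- **Complexity:** Polynomial threshold functions over $\{1,2\}^n$ with polynomially many terms become strictly stronger when their degree is unrestricted. (Section 4)

Complete proofs and a comparison with earlier work are in the appendices.

## 2 The Size of a Head: Rank and Precision

We first attach a precision to every head, then define the task and determine its trade-off. Logarithms written $\log$ are in base two, and $[L]=\{1,\dots,L\}$.

### 2.1 Heads of finite precision

A task consists of finite sets $\mathcal U$ of documents and $\mathcal V$ of queries, with each pair declared relevant or irrelevant.

**Definition 1 (Rank and precision).** For $d,b\ge1$, a *$(d,b)$-head* is a pair of maps $f:\mathcal U\to\mathbb R^d$ and $g:\mathcal V\to\mathbb R^d$ whose values have Euclidean norm at most $2^b$. It *solves* a task if $\langle f(u),g(v)\rangle\ge1$ on all relevant pairs and $\langle f(u),g(v)\rangle\le-1$ on all irrelevant pairs.

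The encoders are arbitrary maps and their coordinates may be irrational. Only the ratio between the size of the vectors and the decision gap is restricted. A head with $c$-bit integer coordinates has $b=O(c+\log d)$, and query-dependent thresholds cost one extra coordinate (Lemma 3, Appendix C).

### 2.2 Filtered retrieval

**Definition 2 (Filtered retrieval).** For an integer $\ell\ge1$, put
$$L=2^\ell,\qquad m=2000\,\ell,\qquad Q=2^{m^3}.$$
In the task $\mathrm{FR}_\ell$, documents $u=(p,x)$ and queries $v=(q,y)$ both range over $\{-Q,\dots,Q\}^m\times[L]^m$. A pair is relevant if and only if
$$\langle p,q\rangle>0\qquad\text{and}\qquad x_t\le y_t\ \text{ for all }t\in[m].\tag{2}$$

Here $p,q$ are semantic embeddings, $x$ lists attributes such as price or date, and $y$ lists upper limits. There are $N=2^{\Theta(m^4)}$ documents. We have not optimized the constants.

With $M=Q^3$, the score
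$$4\langle p,q\rangle-2-\sum_{t=1}^m M^{2(x_t-y_t)-1}\tag{3}$$
solves the task and has rank $2m+1$. By rank alone, each filter costs one coordinate.

### 2.3 The rank–precision law

**Theorem 1 (Rank–precision law).** For all sufficiently large $\ell$, the following hold.

1. Every $(d,b)$-head that solves $\mathrm{FR}_\ell$ satisfies
$$d\,(b+m^4)>\frac{L}{64m^2},\qquad\text{and hence}\qquad d\,b>\frac{L}{128m^6}.$$
2. For every $d$ with $2m+1\le d\le L$, some $(d,b)$-head with integer coordinates solves $\mathrm{FR}_\ell$ with $d\,b=O(m^4L)$.

*Proof idea.* For the upper bound, cut each attribute range into blocks, give each block a coordinate, and use the exponentials of (3) only inside a block (Appendix A). The lower bound occupies Section 3. ∎

Since $L=2^{\Omega(m)}$, the number of bits needed is exponential in the minimal rank. In terms of the corpus size, it is $\exp(\Omega(\log^{1/4}N))$.

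## 3 Finite Precision Forces High Rank

A proof of Theorem 1 must fail for the head (3), so it cannot rest on rank alone. We use the precision bound to extract a second matrix of rank at most $d$ whose pattern of small entries is impossible at low rank. We argue by contradiction, with $\ell$ larger than an absolute constant throughout.

**Assumption 1 (Small head).** A $(d,b)$-head solves $\mathrm{FR}_\ell$, and $d(b+m^4)\le L/(64m^2)$.

**Setup and notation.** Put
$$R=2^b,\qquad k=m/4,\qquad \varepsilon=2^{-m^2/2},\qquad \eta=2^{-2m^4}.$$
A pair $(x,y)\in[L]^m\times[L]^m$ is *feasible* if $x\le y$ coordinatewise. It is a *boundary pair* if it is infeasible but $x-\mathbf 1\le y$, where $\mathbf 1=(1,\dots,1)$.

A matrix is *$K$-bounded* if its entries are $\langle e_x,g_y\rangle$ for vectors in $\mathbb R^d$ with $\|e_x\|\le K$ and $\|g_y\|\le1$. In particular, it has rank at most $d$. For positive weights $\omega$ on the feasible pairs, write
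$$\|A\|_\omega^2=\sum_{x\le y}\omega(x,y)A(x,y)^2.$$

**Removing the semantic inputs.** Fix the semantic part of the query, and average the score over documents at similarity $h$ and at similarity $-h$. On an infeasible pair, the two averages have the same sign. On feasible pairs they have opposite signs, and for a suitable $h$ they cancel almost exactly. Below, $S$ and $D$ stand for their half-sum and half-difference.

**Proposition 1 (Similarity forces cancellation).** Under Assumption 1, there are a set $G\subseteq[L]^m$ with $|G|\ge L^m/2$ and $k$ pairs $(S_i,D_i)$ of $2LR^2$-bounded matrices on $G\times G$ with the following properties.

- (a) For every $i$, $|D_i|\le|S_i|$ on infeasible pairs.
- (b) For every choice of weights $\omega$, some $i$ satisfies
$$\|S_i\|_\omega\le\varepsilon\|D_i\|_\omega\qquad\text{and}\qquad \|D_i\|_\omega^2\ge\eta\sum_{x\le y}\omega(x,y).$$

*Proof idea.* Averaging a bounded function over parallel hyperplanes in a random direction of $\mathbb R^m$ gives a function of $h$ with $\Omega(m)$ derivatives. After outliers are removed, low rank prevents the averaged score from being flat at $h=0$. At one of $k$ fixed scales, a single Taylor term therefore dominates. The sign change makes its degree odd. See Appendix B. ∎

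**Fixing the scales.** Positive rescalings of rows and columns preserve rank and property (a). We choose a rescaling that spreads the mass of $D$ over almost all attribute values.

**Proposition 2 (Balanced scaling).** Under Assumption 1, there are $2^{3m^4}R^4$-bounded matrices $S,D$ on $G\times G$ with the following properties.

- (a) $|D|\le|S|$ on infeasible pairs.
- (b) $\sum_{x\le y}S(x,y)^2\le\varepsilon^2$.
- (c) The values $\nu(x,y)=D(x,y)^2$ form a probability distribution on the feasible pairs, and both marginals of $\nu$ are pointwise at most $2m/L^m$.

*Proof idea.* Minimize the average logarithmic mass of the $k$ matrices $D_i$, with a penalty for shrinking rows or columns. First-order optimality gives (c). ∎

**What precision forbids.** The next step is the one that fails for (3). Along a chain of vectors of bounded precision, only $O(db)$ vectors can be much larger than their predecessors in some direction. For most rows, smallness of $S$ thus extends one step past the feasible region.

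**Proposition 3 (Vanishing on the boundary).** Under Assumption 1, there is a set $G_0\subseteq G$ of rows carrying at least $3/4$ of the mass of $\nu$ such that $|D(x,y)|\le2\varepsilon$ on every boundary pair in $G_0\times G$.

**Counting the filters.** A natural matrix that vanishes on the boundary is $\prod_t(y_t+1-x_t)$, which has rank $2^m$. No balanced matrix avoids an exponential cost.

**Proposition 4 (Vanishing forces rank).** Any real matrix $D$ on $G\times G$ with property (c) of Proposition 2 and the conclusion of Proposition 3 has rank at least $2^{m/5}$.

*Proof idea.* View a feasible pair as the box with opposite corners $x$ and $y+\mathbf 1$. If the rank is small, an entropy inequality shows that a random corner of a $\nu$-random box is nearly uniform. Many boxes must then meet at one point from different orthants. Their rows and columns form a nearly diagonal submatrix. ∎

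*Proof of Theorem 1, part 1.* Under Assumption 1, the matrix $D$ has rank at most $d\le L=2^{m/2000}$. This contradicts Proposition 4. ∎

## 4 Quantization and When Not to Use the Head

Say that a head *ranks* a task with *gap* $\gamma>0$ if, for each query, every relevant document scores at least $\gamma$ above every irrelevant one. The results of this section are proved in Appendix C.

**Quantization and normalization.** For bounded scores needed only to constant accuracy, quantization is cheap. A rank-$d$ matrix with entries in $[-1,1]$ factors through $\mathbb R^d$ with vectors whose norms multiply to at most $\sqrt d$ (Linial et al., 2007), so $O(\log d)$ bits per coordinate suffice. Preserving a ranking is exponentially more expensive.

**Corollary 1 (Quantization and temperature).** Suppose a head of rank $d$ ranks $\mathrm{FR}_\ell$ with gap $\gamma>0$.

1. If its coordinates are integers of absolute value at most $2^c$, with $c\ge1$, then $dc=\Omega(L/m^6)$.
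2. If its vectors have norm at most one and $d\le\sqrt L$, then $\gamma\le2^{-\Omega(\sqrt L/m^2)}$.

At temperature $\tau$, a softmax turns a score gap $\gamma$ into an odds ratio $e^{\gamma/\tau}$. A normalized head of small rank therefore needs a temperature doubly exponentially small in $m$ to separate all relevant documents from irrelevant ones by a constant factor.

**One dense vector versus its neighbors.** Neither condition in (2) is expensive by itself. The cost comes from combining them in one dense inner product.

**Proposition 5 (Two escapes).** The task $\mathrm{FR}_\ell$ is solved by the minimum of two integer heads that use $m^{O(1)}$ bits in total. It is also solved by one integer head whose vectors have $O(m^2)$ nonzero coordinates of $O(m^3)$ bits each.

**Threshold circuits.** A $\mathrm{THR}\circ\mathrm{MAJ}$ circuit is an arbitrarily weighted threshold of majority gates, with size counted in wires. Hansen and Podolskii (2015) showed that polynomial-size circuits of this kind compute exactly the signs of polynomials over $\{1,2\}^n$ with polynomially many terms and polynomial degree. They left open whether the degree restriction matters. Sign rank cannot decide this, because a monomial of any degree has rank one.

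**Corollary 2 (A circuit lower bound beyond sign rank).** There are explicit functions on $n$ bits, for infinitely many $n$, that are signs of polynomials with $O(n^2)$ terms over $\{1,2\}^n$ and require $\mathrm{THR}\circ\mathrm{MAJ}$ circuits of size $2^{\Omega(n^{1/4})}$. Their sign rank is $O(n^2)$ under every partition of the variables.

**Scope.** Theorem 1 concerns exact solutions, including pairs very near the similarity threshold. Some such feature is unavoidable, since random projection compresses a normalized head of gap $\gamma$ to rank $O(\gamma^{-2}\log N)$. The theorem does not address average-case error, tasks of constant sign rank, or decoders other than inner products.

## 5 Conclusion

Rank does not determine the storage that a dual encoder needs. (i) For similarity search with range filters, the optimal product of rank and precision is $\widetilde\Theta(L)$, although rank $O(\log L)$ suffices. (ii) The lower bound holds for all encoders, so training and reparameterization cannot remove it. (iii) Keeping the filters in a second head or in a sparse vector saves an exponential factor. (iv) Precision gives lower bounds for threshold circuits where sign rank gives none.

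## A Constructions for Section 2

This appendix proves the upper bound and compares the lower bound with earlier work.

**Proof of Theorem 1, part 2.** Split $[L]$ into intervals of length at most $w$. For each interval $I$, define
$$\varphi_I(x)=\mathbb 1[x\in I]\,M^{2(x-\min I)},\qquad
\psi_I(y)=\begin{cases}M,&y<\min I,\\ M^{-2(y-\min I)-1},&y\in I,\\ 0,&y>\max I.\end{cases}$$
The sum $\sum_I\varphi_I(x)\psi_I(y)$ is at least $M$ if $x>y$ and lies in $[0,1/M]$ otherwise. Since $M\ge4mQ^2$, the score
$$4\langle p,q\rangle-2-\sum_{t=1}^m\sum_I\varphi_I(x_t)\psi_I(y_t)$$
is at least $1$ on relevant pairs and at most $-2$ on the others. The case $w=L$ is (3).

Multiplying the query vector by $M^{2w}$ makes all coordinates integers and gives precision $O(m^3w)$. A rank budget $d\ge2m+1$ allows $\lfloor(d-m-1)/m\rfloor\ge d/(4m)$ intervals. For $d\le L$, we may therefore take $w=O(mL/d)$. ∎

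**Positioning against prior work.** Three earlier kinds of result bear on the storage of a low-rank head.

- *Fixed dimension.* Goodman et al. (1989) and Kang and Müller (2012) show that geometric representations can need exponentially many bits. Their bounds do not allow the dimension to grow.
- *Margin.* Buhrman et al. (2007) and Hatami et al. (2020) give matrices of small sign rank whose margin is small in every dimension. Every $N\times N$ sign matrix has margin at least $N^{-1/2}$, so such results force only $O(\log N)$ bits.
- *Counting.* There are $2^{O(dN\log N)}$ matrices of sign rank $d$ (Alon et al., 1985), so counting forces only $O(d\log N)$ bits per item.

To our knowledge, Theorem 1 is the first bound valid in all dimensions that is superpolynomial in the sign rank and $\log N$. The separations of Agarwal et al. (2026) and Jayaram et al. (2026) concern targets that need high rank. The compression results of Bangachev et al. (2026) concern large margins. For $\mathrm{THR}\circ\mathrm{MAJ}$, the lower bounds of Forster et al. (2001), Razborov and Sherstov (2010), and Chattopadhyay and Mande (2022) all pass through large sign rank.

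The closest technique is that of Bun and Juvekar (2026), who use rotational symmetry to show that a conjunction of two inner-product tests has exponential sign rank. Our averaging step is akin to theirs, although our task has small sign rank. The passage from a conjunction to a ratio of two functions follows Sherstov (2013).

Several other ingredients are borrowed. Lemma 1 is a version of the outlier removal of Dunagan and Vempala (2004). Proposition 2 is a scaling argument in the tradition of Sinkhorn (1964) and Forster (2002). Proposition 3 uses the elliptical potential argument familiar from linear bandits (Abbasi-Yadkori et al., 2011). Lemma 2 is a special case of Holevo's (1973) bound. We prove each in the form needed. The new steps are the conversion of bounded precision into vanishing on a boundary and the entropy argument on corners.

## B Proofs for Section 3

We prove the four propositions in order, each after the lemma it needs.

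**Lemma 1 (Outlier removal).** Let $\mu$ be a measure of total mass at most one on a finite set $\Omega$. Let $a:\Omega\to\mathbb R^d$ satisfy $\|a\|\le R=2^b$, where $b\ge1$ and $12db\le L$. For $U\subseteq\Omega$, put
$$\Sigma(U)=R^{-2}I+\sum_{p\in U}\mu(p)\,a(p)a(p)^\top.$$
Then some $U$ satisfies $\mu(\Omega\setminus U)\le1/4$ and $a(p)^\top\Sigma(U)^{-1}a(p)\le L$ for all $p\in U$.

**Proof of Lemma 1.** Discard points of mass zero, and let $U$ minimize $\ln\det\Sigma(U)-L\mu(U)$. For $p\in U$, write $\lambda=a(p)^\top\Sigma(U)^{-1}a(p)$. Deleting $p$ multiplies the determinant by $1-\mu(p)\lambda$. Minimality gives
$$0\le\ln(1-\mu(p)\lambda)+L\mu(p)\le\mu(p)(L-\lambda),$$
so $\lambda\le L$. Comparing $U$ with $\Omega$ gives
$$L\,\mu(\Omega\setminus U)\le\ln\frac{\det\Sigma(\Omega)}{\det\Sigma(U)}\le d\ln(1+R^4)\le3db\le L/4.\qquad∎$$

**Proof of Proposition 1 (Similarity forces cancellation).** Put
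$$r=\sqrt k/8,\qquad \rho=m^3/Q,\qquad \theta=2^{-m^2}.$$
The proof has four steps.

*(1) Gaussian inputs.* For $z\in\mathbb R^m$ with $\|z\|\le m$, let $[z]\in\{-Q,\dots,Q\}^m$ be an integer point nearest to $Qz/m$. Then $\|(m/Q)[z]-z\|\le m^{3/2}/Q$. Hence, for $\|\xi\|\le m$ and $\|\zeta\|\le2$,
$$|\langle\xi,\zeta\rangle|>\rho\quad\Longrightarrow\quad\operatorname{sign}\langle[\xi],[\zeta]\rangle=\operatorname{sign}\langle\xi,\zeta\rangle.\tag{4}$$

Let $\xi\sim N(0,I_m)$ and $\mu(p)=\Pr(\|\xi\|\le m,\ [\xi]=p)$. This measure has mass at least $3/4$. For each $x$, apply Lemma 1 to $p\mapsto f(p,x)$, obtaining a set $U_x$ of mass at least $1/2$ and a matrix $\Sigma_x$. Define $a_x(\xi)=f([\xi],x)$ if $\|\xi\|\le m$ and $[\xi]\in U_x$, and $a_x(\xi)=0$ otherwise. Then
$$\Sigma_x=R^{-2}I+\mathbb E\,a_xa_x^\top,\qquad \|\Sigma_x^{-1/2}a_x(\xi)\|^2\le L.$$

Let $g$ be any query vector of the head, and put $\sigma^2=g^\top\Sigma_xg$. Every score has absolute value at least one, so $\mathbb E\langle a_x,g\rangle^2\ge1/2$. Since $R^{-2}\|g\|^2\le1$, it follows that $\sigma^2\le3\,\mathbb E\langle a_x,g\rangle^2$. We obtain
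$$\sigma^2\ge\frac12,\qquad |\langle a_x,g\rangle|\le\sqrt L\,\sigma,\qquad \mathbb E|\langle a_x,g\rangle|\ge\frac{\sigma}{3\sqrt L}.\tag{5}$$
The second bound is Cauchy–Schwarz. The third follows by dividing the second moment by the second bound.

*(2) A random direction gives smoothness.* Let $\zeta\sim N(0,I_m/m)$, and define
$$\phi_x(\lambda)=\mathbb E_\xi\bigl[\Sigma_x^{-1/2}a_x(\xi)\,e^{\mathrm i\lambda\langle\xi,\zeta\rangle}\bigr].$$
With $\xi'$ an independent copy of $\xi$,
$$\mathbb E_\zeta\|\phi_x(\lambda)\|^2\le L\,\mathbb E\,e^{-\lambda^2\|\xi-\xi'\|^2/(2m)}=L\Bigl(1+\frac{\lambda^2}{2k}\Bigr)^{-2k}.$$
Consequently the quantity
$$W_x=\int_{\mathbb R}\|\phi_x(\lambda)\|\Bigl(1+\frac{\lambda^2}{2k}\Bigr)^{k-1}d\lambda$$
has expectation at most $\pi\sqrt{2kL}$.

Let $G=\{x:W_x\le8\pi\sqrt{2kL}\}$. Two applications of Markov's inequality show that $|G|\ge L^m/2$ with probability at least $3/4$. Also $1/2\le\|\zeta\|\le2$ with probability at least $3/4$. Fix $\zeta$ with both properties.

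For $x\in G$, consider the vector measure $J\mapsto\mathbb E[a_x(\xi)\,\mathbb 1\{\langle\xi,\zeta\rangle\in J\}]$ on $\mathbb R$. Its Fourier transform is $\Sigma_x^{1/2}\phi_x$. For $0\le j\le k$, we have $|\lambda|^j\le(2k)^{j/2}(1+\lambda^2/2k)^{k-1}$. By Fourier inversion, the measure has a $C^k$ density $A_x:\mathbb R\to\mathbb R^d$ with
$$\|\Sigma_x^{-1/2}A_x^{(j)}(h)\|\le4\sqrt{2kL}\,(2k)^{j/2}\le L(2k)^{j/2}.\tag{6}$$

Put $g_y=g([\zeta],y)$, and define matrices on $G\times G$ by
$$P(h)(x,y)=\langle A_x(h),g_y\rangle,\qquad \sigma(x,y)=(g_y^\top\Sigma_xg_y)^{1/2}.$$
Since $\|\Sigma_x\|\le4R^2$, each $P(h)$ is $2LR^2$-bounded. Let $P_j=P^{(j)}(0)/j!$. By (6), Taylor's theorem, and $k!\ge(k/e)^k$, we have entrywise
$$\Bigl|P(h)-\sum_{j<k}P_jh^j\Bigr|\le L\,2^{-k}(|h|/r)^k\,\sigma.\tag{7}$$

*(3) Signs and a large coefficient.* On an infeasible pair, every score is negative, so $P(h)\le0$ for all $h$. On a feasible pair, (4) gives $P(h)\ge0$ for $h>\rho$ and $P(h)\le0$ for $h<-\rho$.

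Fix a feasible pair. The variable $\langle\xi,\zeta\rangle$ is Gaussian with standard deviation in $[1/2,2]$. Thus (4) and (5) give
$$\begin{aligned}
\int_{-r}^r|P(h)|\,dh&\ge\mathbb E\bigl[|\langle a_x,g_y\rangle|\,\mathbb 1\{\rho<|\langle\xi,\zeta\rangle|\le r\}\bigr]\\
&\ge\frac{\sigma}{3\sqrt L}-\sqrt L\,\sigma\bigl(2\rho+2e^{-r^2/8}\bigr)\ \ge\ \frac{\sigma}{4\sqrt L}.
\end{aligned}$$
The last step uses $Le^{-r^2/8}=2^{m/2000}e^{-m/2048}\to0$.

Hence $|P(h)|\ge\sigma/(8r\sqrt L)$ somewhere in $[-r,r]$, and (7) yields $\sum_{j<k}|P_j|r^j\ge\sigma/(16r\sqrt L)$. This holds on every feasible pair. For any weights $\omega$, the triangle inequality now gives
$$\|\sigma\|_\omega\le16k\sqrt L\,r^k\max_{j<k}\|P_j\|_\omega\le m^m\max_{j<k}\|P_j\|_\omega.\tag{8}$$

*(4) One odd term dominates.* Let $h_i=\theta^i$ for $0\le i\le2k$. These numbers all exceed $\rho$, since $h_{2k}=2^{-m^3/2}$. For the $k$ odd values of $i$, set
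$$S_i=\tfrac12\bigl(P(h_i)+P(-h_i)\bigr),\qquad D_i=\tfrac12\bigl(P(h_i)-P(-h_i)\bigr).$$
These matrices are $2LR^2$-bounded, because all $P(h)$ use the same vectors $g_y$. The signs in step (3) give property (a). They also give $|S_i|\le|D_i|$ on feasible pairs.

Fix $\omega$. For each of the $k+1$ even indices $i$, choose $j\in\{0,\dots,k-1\}$ maximizing $\|P_j\|_\omega h_i^j$. Two even indices receive the same $j$. Take an odd $i$ between them, and put $\tau=\|P_j\|_\omega h_i^j$. Then
$$\|P_{j'}\|_\omega h_i^{j'}\le\theta\tau\qquad\text{for all }j'<k,\ j'\ne j.$$
For $j'>j$, this follows from maximality at the smaller even index. For $j'<j$, it follows from maximality at the larger one.

By (8), $\tau\ge m^{-m}h_i^{k-1}\|\sigma\|_\omega>0$. The remainder in (7) at $\pm h_i$ therefore has norm at most $h_i^k\|\sigma\|_\omega\le m^m\theta\tau$. Altogether,
$$\bigl\|P(\pm h_i)-P_j\,(\pm h_i)^j\bigr\|_\omega\le(k+m^m)\theta\tau\le\varepsilon\tau/2.$$

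If $j$ were even, this would give $\|D_i\|_\omega\le\varepsilon\tau/2<\|S_i\|_\omega$, contradicting $|S_i|\le|D_i|$ on feasible pairs. So $j$ is odd, and hence $\|S_i\|_\omega\le\varepsilon\tau/2$ and $\|D_i\|_\omega\ge\tau/2$. This is the first inequality in (b). The second follows from the lower bound on $\tau$, together with $h_i^{k-1}\ge2^{-m^4/8}$ and $\sigma^2\ge1/2$. ∎

**Proof of Proposition 2 (Balanced scaling).** For $\alpha,\beta\in(0,1]^G$, define
$$Z_i=\sum_{x\le y}\alpha_x\beta_y\bigl(D_i(x,y)^2+\eta\bigr),\qquad
\Delta=-\frac1{|G|}\sum_{x\in G}\ln(\alpha_x\beta_x),\qquad
\Psi=\frac1k\sum_i\ln Z_i+2\Delta.$$
The pairs $(x,x)$ are feasible, so the arithmetic–geometric mean inequality gives $Z_i\ge\eta e^{-\Delta}$. Hence $\Psi\ge\ln\eta+\Delta$, and $\Psi$ attains its minimum.

At $\alpha=\beta=1$, every $Z_i$ is at most $L^{2m}(4L^2R^4+1)\le\bar Z$, where $\bar Z=2^{m^2}R^4$. At a minimizer, therefore,
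$$\Delta\le\ln(\bar Z/\eta),\qquad Z_i\ge\eta^2/\bar Z.\tag{9}$$

Let $Z_i(x)$ be the contribution of row $x$ to $Z_i$. Decreasing $\alpha_x$ is always allowed, so at the minimizer
$$0\ge\frac{\partial\Psi}{\partial\ln\alpha_x}=\frac1k\sum_i\frac{Z_i(x)}{Z_i}-\frac2{|G|}.$$
Each row thus contributes at most a fraction $2k/|G|$ of each $Z_i$. The same argument applies to columns.

Choose $i$ by Proposition 1(b) for the weights $\omega(x,y)=\alpha_x\beta_y$. Then $Z=\|D_i\|_\omega^2$ satisfies $Z\ge Z_i/2$. Set
$$S(x,y)=\sqrt{\alpha_x\beta_y/Z}\;S_i(x,y),\qquad D(x,y)=\sqrt{\alpha_x\beta_y/Z}\;D_i(x,y).$$
Properties (a) and (b) follow from Proposition 1. The distribution $\nu$ has total mass one, and its marginals are at most $4k/|G|\le2m/L^m$. Finally, both matrices are $(2LR^2/\sqrt Z)$-bounded, and (9) gives $2LR^2/\sqrt Z\le2^{3m^4}R^4$. ∎

**Proof of Proposition 3 (Vanishing on the boundary).** Write $S(x,y)=\langle e_x,g_y\rangle$ with $\|g_y\|\le1$ and $\|e_x\|\le K=2^{3m^4}R^4$. The *predecessors* of $x$ are the points $x-j\mathbf 1\in G$ with $j\ge1$. Put
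$$V_x=\varepsilon^2I+\sum_{x'\text{ a predecessor of }x}e_{x'}e_{x'}^\top,\qquad G_0=\{x\in G:e_x^\top V_x^{-1}e_x\le1\}.$$

For $x\in G\setminus G_0$, adding $e_xe_x^\top$ to $V_x$ more than doubles its determinant. A line parallel to $\mathbf 1$ contains at most $L$ points of $G$. The number of points of $G\setminus G_0$ on it is therefore at most
$$d\log(1+LK^2/\varepsilon^2)\le8d(b+m^4).$$
At most $mL^{m-1}$ such lines meet $[L]^m$. By Proposition 2(c) and Assumption 1, the rows outside $G_0$ carry mass at most
$$\frac{2m}{L^m}\cdot mL^{m-1}\cdot8d(b+m^4)\le\frac14.$$

Now let $(x,y)\in G_0\times G$ be a boundary pair. Every predecessor $x'$ of $x$ satisfies $x'\le x-\mathbf 1\le y$. Using Proposition 2(a), Cauchy–Schwarz, and Proposition 2(b) in turn,
$$D(x,y)^2\le S(x,y)^2\le g_y^\top V_xg_y\le\varepsilon^2+\sum_{x'\le y}S(x',y)^2\le2\varepsilon^2.\qquad∎$$

**Lemma 2 (Rank bounds information).** Let $A$ be a real matrix of rank at most $d$ with $\sum_{x,y}A(x,y)^2=1$. If $(X,Y)$ has law $A(x,y)^2$, then $I(X;Y)\le\log d$.

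**Proof of Lemma 2.** Let $\Pi$ be the orthogonal projection onto the column space of $A$, and let $\nu_X,\nu_Y$ be the marginals. Since $A=\Pi A$, Cauchy–Schwarz gives $A(x,y)^2\le\Pi_{xx}\nu_Y(y)$. By Jensen's inequality,
$$I(X;Y)\le\mathbb E\log\frac{\Pi_{XX}}{\nu_X(X)}\le\log\operatorname{tr}\Pi\le\log d.\qquad∎$$

**Proof of Proposition 4 (Vanishing forces rank).** In this proof, $d$ denotes the rank of $D$. For a feasible pair $(x,y)$ and a set $T\subseteq[m]$, define its *$T$-corner* $c\in[L+1]^m$ by
$$c_t=x_t\quad(t\in T),\qquad c_t=y_t+1\quad(t\notin T).$$
Let $(X,Y)\sim\nu$, and let $C_T$ be its $T$-corner. Write $\bar T$ for the complement of $T$. The proof has three steps.

*(1) Corners have high entropy.* The feasible pairs with a given $T$-corner $c$ form the product set
$$\{x\in G:x_T=c_T,\ x_{\bar T}\le c_{\bar T}-\mathbf 1\}\ \times\ \{y\in G:y_T\ge c_T,\ y_{\bar T}=c_{\bar T}-\mathbf 1\}.$$
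Lemma 2, applied to the corresponding normalized submatrices of $D$, gives $I(X;Y\mid C_T)\le\log d$.

The pair $(X,C_T)$ carries the same information as $(X,Y_{\bar T})$, and $(Y,C_T)$ carries the same information as $(Y,X_T)$. Expanding the conditional mutual information therefore gives
$$H(C_T)\ge H(X,Y_{\bar T})+H(Y,X_T)-H(X,Y)-\log d.$$
Add the same inequality with $T$ replaced by $\bar T$. By submodularity,
$$H(X,Y_T)+H(X,Y_{\bar T})\ge H(X)+H(X,Y),$$
and likewise with $X$ and $Y$ exchanged. Using the bound on the marginals, we obtain
$$H(C_T)+H(C_{\bar T})\ge H(X)+H(Y)-2\log d\ge2\log\frac{L^m}{2md}.$$

Now let $T$ be a uniformly random subset of size $m/2$, independent of $(X,Y)$, and put $C=C_T$. Since $T$ and $\bar T$ have the same law, $H(C\mid T)\ge\log(L^m/(2md))$. Also $H(C)\le m\log(L+1)\le m\log L+1$. Thus $I(T;C)\le\log(4md)$, or equivalently
$$H(T\mid C)\ge\log\binom m{m/2}-\log(4md).\tag{10}$$

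*(2) Few boxes meet at a corner.* Call a feasible pair *good* if $x\in G_0$ and $|D(x,y)|\ge L^{-m}/2$. Pairs that violate the second condition have total mass at most $1/4$. Hence $(X,Y)$ is good with probability at least $1/2$.

For a point $c$, let $\mathcal T_c$ be the family of sets $T$ of size $m/2$ for which some good pair has $T$-corner $c$. Choose one such pair $(x^T,y^T)$ for each $T\in\mathcal T_c$. We claim that $|\mathcal T_c|\le d$.

For distinct $T,T'\in\mathcal T_c$, we have $x^T\le c\le y^{T'}+\mathbf 1$. Since the two sets have equal size, there is $t\in T\setminus T'$. In that coordinate, $x^T_t=c_t=y^{T'}_t+1$. So $(x^T,y^{T'})$ is a boundary pair.

Consider the square matrix $\bigl(D(x^T,y^{T'})\bigr)_{T,T'\in\mathcal T_c}$. Its diagonal entries have absolute value at least $L^{-m}/2$, and its other entries have absolute value at most $2\varepsilon$. Since
$$2^m\cdot2\varepsilon<2^{-m^2/2000}/2=L^{-m}/2,$$
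it is strictly diagonally dominant and hence nonsingular. Its rank is at most $d$, which proves the claim.

*(3) Comparing the two estimates.* On the good event, $T$ belongs to $\mathcal T_C$. Revealing whether the pair is good costs at most one bit, so
$$H(T\mid C)\le1+\log d+\tfrac12\log\binom m{m/2}.$$
Together with (10), this gives $\binom m{m/2}\le(8md^2)^2$. Since $\binom m{m/2}\ge2^m/(m+1)$, we conclude that $d\ge2^{m/5}$ for large $m$. ∎

## C Proofs for Section 4

**Lemma 3 (From ranking to solving).** If a head of rank $d$ with vectors in the unit ball ranks a task with gap $\gamma\le1$, then a $(d+1,\ 2+\log(1/\gamma))$-head solves the task.

**Proof of Lemma 3.** For each query, choose a threshold $t(v)\in[-2,2]$ that separates relevant from irrelevant scores at distance at least $\gamma/2$. The vectors $\sqrt{2/\gamma}\,(f(u),1)$ and $\sqrt{2/\gamma}\,(g(v),-t(v))$ solve the task. Their norms are at most $4/\gamma$. ∎

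**Proof of Corollary 1 (Quantization and temperature).** Distinct integer scores differ by at least one. Dividing both encoders by $\sqrt d\,2^c$ puts them in the unit ball with gap $1/(d4^c)$. Lemma 3 and Theorem 1 give
$$(d+1)\bigl(2+2c+\log d+m^4\bigr)>L/(64m^2).$$
This proves part 1 when $d\le L$, and part 1 is immediate when $d>L$.

For part 2, first suppose $\gamma\le1$. The same two results give $(\sqrt L+1)(2+\log(1/\gamma)+m^4)>L/(64m^2)$, which is the claim. It also excludes $\gamma>1$, since such a head ranks the task with gap one. ∎

**Proof of Proposition 5 (Two escapes).** Write $x_t-1$ and $y_t-1$ in $\ell$ bits, most significant first. Give the document a token $(t,z1)$ whenever $z1$ is a prefix of $x_t-1$. Give the query that token whenever $z0$ is a prefix of $y_t-1$.

There are at most $mL$ possible tokens, and each input has at most $m\ell$ of them. The number $n_{\mathrm{viol}}$ of shared tokens equals the number of violated filters. The score $4\langle p,q\rangle-2-Mn_{\mathrm{viol}}$ is the required sparse head.

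For two dense heads, the first is $2\langle p,q\rangle-1$. For the second, assign each token a vector in $\{\pm1\}^s$ so that distinct tokens have inner product at most $s/(4m^2\ell^2)$ in absolute value. By Hoeffding's inequality and a union bound, random vectors achieve this with $s=O(m^9)$.

Encode an input by the sum of its token vectors. The inner product $J$ of two encodings is within $s/4$ of $s\,n_{\mathrm{viol}}$. Hence $s-2J$ is at least $s/2$ when all filters hold and at most $-s/2$ otherwise. ∎

**Proof of Corollary 2 (A circuit lower bound beyond sign rank).** Let the coordinates of $p$ and $q$ range over the integers in $[-2Q,2Q)$. Encode all coordinates in binary, with fixed offsets. Then (2) defines a function of $n=\Theta(m^4)$ bits $z_i$ that contains $\mathrm{FR}_\ell$. Since $M\ge16mQ^2$, it is still the sign of (3).

Put $Z_i=1+z_i=2^{z_i}\in\{1,2\}$. The inner product $\langle p,q\rangle$ is a quadratic polynomial in $Z$. Since $M$ is a power of two, each exponential in (3) is a constant times a monomial in $Z$ with integer exponents. Multiplying by one monomial clears the negative exponents and preserves signs. The result has $O(n^2)$ terms, each of rank one under every partition of the variables.

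Now take a $\mathrm{THR}\circ\mathrm{MAJ}$ circuit for this function with $W$ wires. A threshold function of at most $W$ bits is the sign of a nowhere-zero affine form with integer coefficients of size $2^{O(W\log W)}$ (Muroga et al., 1961). Represent the top gate in this way.

A bottom gate with $w$ wires is an inner product of $0/1$ vectors of length at most $w+1$. The document encodes in one-hot form how many of its wires are true, and the query lists the gate's output for each such count. Concatenating these vectors and inserting the top weights gives a $(2W+1,\ O(W\log W))$-head that solves $\mathrm{FR}_\ell$.

Theorem 1 yields $W^2\log W=\Omega(L/m^6)$. Hence $W\ge2^{\Omega(m)}=2^{\Omega(n^{1/4})}$. ∎

## D Index of Results

| Result | What it establishes | Proof |
|---|---|---|
| Theorem 1 | The optimal product of rank and precision is $\widetilde\Theta(L)$ | Section 3, Appendix A |
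| Proposition 1 | The similarity test forces cancellation on feasible pairs | Appendix B |
| Proposition 2 | A rescaling makes both marginals nearly uniform | Appendix B |
| Proposition 3 | Finite precision forces vanishing on the boundary | Appendix B |
| Proposition 4 | Vanishing on the boundary forces exponential rank | Appendix B |
| Corollary 1 | Lower bounds for quantized and normalized heads | Appendix C |
| Proposition 5 | Two heads or one sparse head suffice | Appendix C |
| Corollary 2 | A $\mathrm{THR}\circ\mathrm{MAJ}$ lower bound at polynomial sign rank | Appendix C |
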